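# Consistency of Weighted Complementary-Label Learning via a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Complementary-label learning (CLL) trains a classifier from labels that each rule out one class. Liu et al. (2023) showed that their order-preserving risk for CLL remains *classifier-consistent* when the loss is multiplied by a score-dependent weight. Their proof treats inverted scores, tied scores, and infinite scores in turn. We prove the theorem by one chain of inequalities, with no case distinction: raise one score slightly, and only then exchange it with another. The same step recovers their regret transfer bound, with the same constant and without Pinsker's inequality. We also examine whether minimizers exist. They need not under the original hypotheses, but for shift-invariant weights a short compactness argument gives calibration even when they do not.

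## 1 Introduction

Ruling out a class is often easier than identifying the correct one. Complementary-label learning (Ishida et al., 2017) uses this cheaper supervision. Unbiased estimators of the classification risk are available (Ishida et al., 2019), but they can become negative and overfit. This has motivated non-negative surrogate risks (Chou et al., 2020; Gao and Zhang, 2021).

Liu et al. (2023) obtain such a risk by applying an order-preserving loss to the negated scores and multiplying it by a weight. Without the weight, consistency follows directly from the definition of order preservation. Their main result, Theorem 4.1 of that paper, establishes consistency with the weight. This requires an argument, because the weight depends on the scores being optimized and can destroy convexity.

We give a simpler proof of that theorem, covering all of its losses, weights, and distributions. The ingredients, exchanging two scores and first-order optimality, are classical (Zhang, 2004). Our contribution is to make the exchange at a point next to the minimizer. One inequality then excludes inversions and ties together.

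Section 2 fixes notation and reviews earlier proofs. Section 3 contains the new proof and the regret transfer bound. Section 4, on which Section 3 does not depend, discusses the existence of minimizers, and Section 5 concludes.

## 2 Preliminaries

This section states the problem and describes the arguments against which ours should be compared.

### 2.1 Problem Formulations

**Ordinary multi-class classification.** Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. A measurable scoring function $\boldsymbol g:\mathcal X\to\mathbb R^K$ predicts a label of largest score, with ties broken by any fixed rule. Write $p_y=p(y|\boldsymbol x)$. The function $\boldsymbol g$ minimizes the 0-1 risk exactly when its prediction lies in $\operatorname{argmax}_y p_y$ for almost every $\boldsymbol x$.

**Complementary-label learning.** The complementary label is uniform among the incorrect classes, so its posterior is

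$$q_y=\bar p(y|\boldsymbol x)=\frac{1-p_y}{K-1}.\tag{2.1}$$

Given a loss $\ell$ and a weight $w$, define the weighted loss, its risk, and its conditional risk by

$$L_y(\boldsymbol u)=w(\boldsymbol u,y)\,\ell(-\boldsymbol u,y),\qquad \bar R^w(\boldsymbol g)=\mathbb E_{\bar p(\boldsymbol x,\bar y)}\big[L_{\bar y}(\boldsymbol g(\boldsymbol x))\big],\qquad r(\boldsymbol u)=\sum_{y=1}^Kq_yL_y(\boldsymbol u).$$

Put $r^*=\inf_{\boldsymbol u\in\mathbb R^K}r(\boldsymbol u)$. Both $r$ and $r^*$ depend on $\boldsymbol x$ through (2.1).

Our $L_y$ are continuous and non-negative, so the usual pointwise reduction applies. Indeed, enumerate $\mathbb Q^K$ and choose at each $\boldsymbol x$ the best of the first $n$ vectors. This gives measurable functions whose conditional risks are bounded and decrease to $r^*$. Hence $\inf_{\boldsymbol g}\bar R^w(\boldsymbol g)=\mathbb E[r^*]$, and $\boldsymbol g$ minimizes $\bar R^w$ exactly when $\boldsymbol g(\boldsymbol x)$ minimizes $r$ for almost every $\boldsymbol x$.

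**Definition 2.1.** (Classifier-consistency) The risk $\bar R^w$ is *classifier-consistent* if, for every probability vector $\boldsymbol p$, every minimizer $\boldsymbol u$ of $r$ satisfies

$$\operatorname{argmax}_y u_y\subseteq\operatorname{argmax}_y p_y.$$

Every minimizer of $\bar R^w$ then minimizes the 0-1 risk. This is the notion of Liu et al. (2023), with ties made explicit. When the most probable label is unique, the inclusion is the equality that they state.

**Losses.** Let $\boldsymbol e^y$ be the $y$-th basis vector and let $\partial_y=\partial/\partial u_y$. We call a family $\boldsymbol F=(F_1,\dots,F_K)$ of functions on $\mathbb R^K$

- *symmetric* if $\boldsymbol F(P\boldsymbol u)=P\boldsymbol F(\boldsymbol u)$ for every permutation matrix $P$;
- *monotone* if each $F_y$ is non-decreasing in $u_y$ and non-increasing in every other coordinate.

Table 1: The four order-preserving losses of Liu et al. (2023), evaluated at $-\boldsymbol u$. Here $Z_y=1+\sum_{k\ne y}e^{u_y-u_k}$.

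| Loss | $\ell(-\boldsymbol u,y)$ |
|---|---|
| Cross-entropy | $\log Z_y$ |
| Focal, $\gamma\ge0$ | $(1-1/Z_y)^\gamma\log Z_y$ |
| One-versus-all (OvA) logistic | $\log(1+e^{u_y})+\sum_{k\ne y}\log(1+e^{-u_k})$ |
| Pairwise logistic | $\sum_{k\ne y}\log(1+e^{u_y-u_k})$ |

The functions $\log(1+e^z)$ on $\mathbb R$ and $(1-1/Z)^\gamma\log Z$ on $(1,\infty)$ are positive and have positive derivatives. Thus each family in Table 1 is positive, differentiable, symmetric, and monotone, with $\partial_y[\ell(-\boldsymbol u,y)]>0$. The consistency proof uses nothing else about the losses.

### 2.2 Existing Consistency Proofs

If $w\equiv1$ and $\ell$ is order-preserving, then $p_a>p_b$ gives $q_b>q_a$, and so, by definition, $-u_b>-u_a$ at a minimizer. This is Theorem 3.1 of Liu et al. (2023).

The only proof of the weighted theorem that we know is in their Appendix A. Given $p_a>p_b$, it proceeds in three stages.

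1. It excludes $u_a<u_b$ by exchanging the two scores.
2. It excludes $u_a=u_b$ by comparing $\partial_ar$ with $\partial_br$. Written out, this comparison uses the identities $\partial_aL_a=\partial_bL_b$, $\partial_aL_b=\partial_bL_a$, and $\partial_aL_k=\partial_bL_k$ for $k\ne a,b$, which hold at a tie.
3. It argues, loss by loss, that the minimum does not lie at infinity.

The first two stages follow the pattern of Zhang (2004, Theorem 5) for pairwise comparison losses. That pattern is also used by Ni et al. (2019) for classification with rejection and by Wang and Scott (2023) for Gamma-Phi losses. The exchange identity that we derive in (3.1) is Lemma 4.2 of the latter paper.

Our proof replaces the first two stages by one inequality and needs no identities between derivatives. The third stage concerns existence, which Definition 2.1 does not require. Section 4 shows that existence can fail under the stated hypotheses and gives a corrected statement.

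## 3 Consistency via a Perturbed Exchange

We first prove the consistency theorem and then reuse the same step to bound the regret.

### 3.1 Consistency Analysis

**Theorem 3.1.** (Liu et al., 2023, Theorem 4.1) Let $\ell$ be a loss in Table 1, and suppose that the weight satisfies three conditions:

- $w$ is differentiable and $w\ge\epsilon$ for some $\epsilon>0$;
- $w$ is symmetric;
- $w$ is monotone.

Then every minimizer $\boldsymbol u$ of $r$ satisfies $p_a>p_b\Rightarrow u_a>u_b$. In particular, $\bar R^w$ is classifier-consistent.

*Proof.* Both factors of $L_y$ are positive, differentiable, symmetric, and monotone. Hence so is $\boldsymbol L$, and the product rule gives $\partial_yL_y\ge w(\boldsymbol u,y)\,\partial_y[\ell(-\boldsymbol u,y)]>0$.

Let $p_a>p_b$, so that $\delta=q_b-q_a>0$, and let $P$ exchange coordinates $a$ and $b$. Applying $P$ to the scores exchanges the values of $L_a$ and $L_b$ and leaves the others unchanged. Therefore, for every $\boldsymbol v$,

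$$r(\boldsymbol v)-r(P\boldsymbol v)=\delta\,\big(L_b(\boldsymbol v)-L_b(P\boldsymbol v)\big).\tag{3.1}$$

Suppose that a minimizer $\boldsymbol u$ has $u_a\le u_b$, and take $\boldsymbol v=\boldsymbol u+t\boldsymbol e^b$ with $t>0$. Passing from $\boldsymbol u$ to $P\boldsymbol v$ changes coordinate $a$ to $u_b+t>u_a$ and coordinate $b$ to $u_a\le u_b$. Thus $L_b(P\boldsymbol v)\le L_b(\boldsymbol u)$ by monotonicity, while $r(P\boldsymbol v)\ge r(\boldsymbol u)$ by minimality. Substituting both into (3.1) gives

$$r(\boldsymbol u+t\boldsymbol e^b)-r(\boldsymbol u)\ \ge\ \delta\,\big(L_b(\boldsymbol u+t\boldsymbol e^b)-L_b(\boldsymbol u)\big).$$

Divide by $t$ and let $t\downarrow0$. We obtain $0=\partial_br(\boldsymbol u)\ge\delta\,\partial_bL_b(\boldsymbol u)>0$, a contradiction. □

Liu et al. assume strict monotonicity of $w$, so the hypotheses above are slightly weaker and include $w\equiv1$. The direction of monotonicity is the one in their displayed inequalities and their proof. The sentence introducing those inequalities interchanges the words "increasing" and "decreasing".

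### 3.2 Regret Transfer Bound

Keeping $t$ positive gives a quantitative statement. Let $\Delta_{01}(\boldsymbol g)$ and $\bar\Delta^w(\boldsymbol g)$ be the excesses of the 0-1 risk and of $\bar R^w$ over their infima.

**Theorem 3.2.** Let $\ell$ be the cross-entropy loss and let $w$ be as in Theorem 3.1. Suppose that each $L_y$ is twice differentiable and that, for some $\beta>0$, we have $\partial_k^2L_y\le\beta$ for all $k,y$. Then every $\boldsymbol g$ satisfies

$$\Delta_{01}(\boldsymbol g)\le\frac{\sqrt{8\beta}}{\epsilon}\,(K-1)\sqrt{\bar\Delta^w(\boldsymbol g)}.$$

*Proof.* Fix $\boldsymbol x$ and put $\boldsymbol u=\boldsymbol g(\boldsymbol x)$. Let $b$ be the predicted label and $a$ a most probable label. The conditional 0-1 regret is $p_a-p_b=(K-1)\delta$, where $\delta=q_b-q_a$. We claim that $\epsilon^2\delta^2\le8\beta\,(r(\boldsymbol u)-r^*)$, and we may assume $\delta>0$.

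Take $P$ and $\boldsymbol v=\boldsymbol u+t\boldsymbol e^b$ as before. Since $\ell(-\boldsymbol v,y)=v_y+\log\sum_ke^{-v_k}$,

$$\ell(-\boldsymbol v,b)-\ell(-P\boldsymbol v,b)=v_b-v_a\ge t.$$

Also $w(\boldsymbol v,b)\ge w(P\boldsymbol v,b)\ge\epsilon$. Hence (3.1) gives $r(\boldsymbol v)\ge r^*+\epsilon\delta t$. By Taylor's theorem,

$$2r^*+\epsilon\delta t\le r(\boldsymbol u+t\boldsymbol e^b)+r(\boldsymbol u-t\boldsymbol e^b)\le2r(\boldsymbol u)+\beta t^2.$$

The choice $t=\epsilon\delta/(2\beta)$ proves the claim. Now take square roots, average over $\boldsymbol x$, and apply Jensen's inequality. □

For $w\equiv1$ we have $\epsilon=1$ and $\partial_k^2L_y=Z_k^{-1}(1-Z_k^{-1})\le1/4$. The constant is then $\sqrt2(K-1)$, which recovers Theorem 3.2 of Liu et al. (2023).

## 4 Existence of Minimizers

Classifier-consistency is a statement about minimizers, and $r$ need not have one. For example, if $p_a=1$, then $r$ is strictly decreasing in $u_a$. Wang and Scott (2023) emphasize this gap between statements about minimizers and *classification calibration*, the property in part (ii) below.

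Call $w$ *shift-invariant* if it is unchanged when a common constant is added to all scores. Every weight computed from softmax outputs has this property, including those in the experiments of Liu et al. (2023).

**Theorem 4.1.** In the setting of Theorem 3.1, suppose that $w$ is shift-invariant or that $\ell$ is the OvA logistic loss.

(i) If $\max_yp_y<1$, then $r$ has a minimizer.

(ii) For every $\boldsymbol p$ and every $b$ with $p_b<\max_yp_y$,

$$\inf\{r(\boldsymbol u):u_b=\max_yu_y\}>r^*.$$

The extra hypothesis cannot simply be dropped from either part.

**Theorem 4.2.** Let $K=2$, let $\boldsymbol p=(2/3,1/3)$, and let $\ell$ be the cross-entropy loss. There is a smooth, symmetric, strictly monotone weight $w>1$ for which $r$ has no minimizer and $r^*$ is approached by scores that all predict label 2.

Thus the original hypotheses guarantee that minimizers classify correctly, but they guarantee neither attainment nor the correctness of minimizing sequences. The proofs are in Appendices A and B.

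## 5 Conclusion

We proved the consistency of the weighted order-preserving risk by exchanging two scores at a perturbation of the minimizer. This treats inversions and ties at once and applies to all four losses without change. The same step yields the regret transfer bound for cross-entropy. Compactness extends the conclusion to calibration for shift-invariant weights, while a two-class example rules out that extension for general weights.

## A Proof of Theorem 4.1

*Proof.* We show that $r$ attains its infimum on the closed set $C_b=\{\boldsymbol u:u_b=\max_yu_y\}$ whenever $p_b<1$. Take a sequence in $C_b$ approaching that infimum. Since $r(\boldsymbol u)\ge\epsilon q_b\,\ell(-\boldsymbol u,b)$ and $q_b>0$, there is an $M$ with $\ell(-\boldsymbol u,b)\le M$ along the sequence.

For the OvA loss, this gives $-M\le u_k\le u_b\le M$ for all $k\ne b$. For the other losses, $r$ is shift-invariant, so we may assume $u_b=0$ and hence $u_k\le0$. By Table 1, $\ell(-\boldsymbol u,b)\to\infty$ as $\min_ku_k\to-\infty$. In either case the sequence is bounded, and any limit point attains the infimum on $C_b$.

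Part (i) follows because $C_1,\dots,C_K$ cover $\mathbb R^K$. If (ii) failed, the minimizer on $C_b$ would be a global minimizer with largest score at $b$, contrary to Theorem 3.1. □

## B Proof of Theorem 4.2

*Proof.* For $\{y,k\}=\{1,2\}$ and $d=u_y-u_k$, define

$$w(\boldsymbol u,y)=1+d+\sqrt{d^2+e^{-u_k}}.$$

This weight is smooth and symmetric, and $w(\boldsymbol u,y)>1+2\max(d,0)$. The function $d+\sqrt{d^2+c}$ is strictly increasing in both $d\in\mathbb R$ and $c>0$. Hence $w(\boldsymbol u,y)$ is strictly increasing in $u_y$ and strictly decreasing in $u_k$.

Put $z=u_1-u_2$ and $\phi(z)=\log(1+e^z)$. Then $\ell(-\boldsymbol u,1)=\phi(z)$, $\ell(-\boldsymbol u,2)=\phi(-z)$, and $\boldsymbol q=(1/3,2/3)$. Convexity gives $\phi(z)\ge\log2+z/2$, so every $\boldsymbol u$ satisfies

$$r(\boldsymbol u)>\tfrac13\phi(z)+\tfrac23\phi(-z)+\tfrac23|z|\,\phi(|z|)\ \ge\ \log2+\Big(\tfrac23\log2-\tfrac16\Big)|z|\ \ge\ \log2.$$

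Along $\boldsymbol u^{(n)}=(n,\,n+1/n)$, both weights tend to $1$ and both losses tend to $\log2$. Therefore $r^*=\log2$ is not attained, and it is approached by the vectors $\boldsymbol u^{(n)}$, each of which predicts label 2. □
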